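# Bootstrap-Compensated Threshold Calibration: A Sharp √2 Correction for Selection-Conditioned Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that answers whenever its uncertainty lies below the largest empirically safe threshold can exceed its target selection-conditioned error rate (SCER). The excess is governed by a leave-one-out stability gap, which depends on the unknown population. We ask whether a bootstrap estimate of this instability can pay for it. The answer depends on what is bootstrapped. Compensation by the estimated gap fails at every large sample size on a fixed smooth distribution with a safe anchor. Compensation by the estimated directional rank bound, a looser quantity, gives exact marginal control.

Both facts follow from one formula. The gap is a Gaussian smoothing of the population retention profile, and the expected bootstrap estimate is the same smoothing at $\sqrt2$ times the bandwidth. We prove that $\sqrt2$ is the critical multiplier for the estimated gap: every larger multiplier works with a suitable constant buffer, and no smaller one does. With an empirical guard, control holds for all distributions with a given anchor margin, beyond a sample size that does not depend on the distribution. Neither the anchor nor its margin has to be known.

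## 1 Introduction

Selective prediction lets a language model decline the questions on which it is least reliable (El-Yaniv and Wiener, 2010). The acceptance threshold is usually fitted on labeled calibration data. A threshold chosen because it looks safe on those data tends to be less safe on new questions.

We study the marginal SCER, the probability that an accepted answer is wrong when calibration and test data are both random. Linear Expectation Constraints (LEC; Wang et al., 2026a) select the largest threshold whose cumulative linear loss lies below a fixed negative buffer. Wang et al. (2026b) show that this complete scan can miss the target. They write its risk as a *stability gap* minus a reserve, and bound the gap by a *directional rank bound*. Their guarantee for the complete scan requires the buffer to dominate that population quantity. To avoid estimating it, they restrict the search to a window around a certified anchor.

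Angelopoulos (2026) instead proposes estimating stability by the bootstrap. He recommends estimating the gap directly, as the tightest option, and leaves validity open. This raises a question that neither paper settles: **can the bootstrap repair the unrestricted scan, and does it matter whether the gap or the rank bound is bootstrapped?**

We answer both parts. First, we identify what the bootstrap estimates, with no smoothness assumption on the error probability (Theorem 1). It is consistent at a simple crossing of the risk curve, but its mean can be too small by a factor approaching $\sqrt2$. Second, we compute the risk of the compensated scan, whose buffer and threshold use the same sample (Theorem 2). This shows that the bootstrapped rank bound needs no multiplier, whereas the critical multiplier for the bootstrapped gap is $\sqrt2$ (Theorems 3 and 4). In particular, the direct bootstrap correction is invalid. Finally, we show that the guard cannot be dropped at multipliers near $\sqrt2$ (Proposition 2).

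## 2 Related Work

**Selective Prediction and Non-Monotonic Calibration.** Conformal risk control covers monotone losses (Angelopoulos et al., 2024). For non-monotone losses, Learn then Test gives high-probability guarantees (Angelopoulos et al., 2025), and Aldirawi et al. (2026) give corrections of order $\sqrt{\log(m)/n}$ on grids of size $m$. Anchored windows (Wang et al., 2026b) and predictable prefixes (Wang et al., 2026c) control marginal SCER given a valid anchor certificate. Those rules alter the search. We keep the complete scan and estimate its buffer.

**Stability of Threshold Calibration.** The comparison of full-data and leave-one-out fits, the first rank bound for selective classification, and the proposal to bootstrap these quantities are due to Angelopoulos (2026). Joshi et al. (2026) use a related rank bound for decision policies. The directional bound is due to Wang et al. (2026b). We know of no earlier validity theorem or counterexample for the bootstrap-compensated scan.

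**Bootstrap Smoothing.** It is classical that the bootstrap smooths at scale $n^{-1/2}$ (Hall and Martin, 1988; Bühlmann and Yu, 2002), and that it can fail for nonregular quantiles (Knight, 1998). Our proofs also use the covariance view of optimism (Efron, 2004) and backward martingales of the kind used by Storey et al. (2004). The new ingredients are a local limit theorem for the scan and control of the risk when the estimate is fed back into it.

## 3 Method

We define two bootstrap rules, identify their buffers, and derive their risk.

### 3.1 Problem Setup and Bootstrap Rules

Let $(U_i,E_i)$ be i.i.d. from $P$, where $U_i$ is a continuous uncertainty score and $E_i\in\{0,1\}$ indicates an error. Only the order of the scores matters, so we take $U$ uniform on $[0,1]$. Fix $\alpha\in(0,1)$, and put $\xi=E-\alpha$ and $N=n+1$. Define

$$
T_m(t)=\sum_{i=1}^m\xi_i\mathbf 1\{U_i\le t\},\qquad
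M_m(u)=\min_{t\ge u}T_m(t),\qquad
R(t)=\mathbb E[\xi\mathbf 1\{U\le t\}].
$$

The *scan with buffer $c$* accepts a score $u$ when $M_n(u)\le-c$. Its threshold is $\widehat\lambda=\sup\{t:T_n(t)\le-c\}$, with $\sup\varnothing=0$. This is the scan over real thresholds of Wang et al. (2026a, Eq. 7) when $c=1$, and of Angelopoulos (2026, Eq. 4) when $c=0$. The observed-score variant in Wang et al. (2026b) stops one spacing earlier. At positive retention,

$$
\operatorname{SCER}=\alpha+\mathcal R_n/\mathbb E[\widehat\lambda],\qquad \mathcal R_n=\mathbb E[R(\widehat\lambda)].
$$

For any law $Q$, possibly with atoms, draw $N$ independent observations. Let $S_j^\star$ indicate acceptance of observation $j$ by the scan fitted to all of them. Let $S_j^{-i}$ indicate its acceptance when observation $i$ is left out of the fit. The stability gap and directional rank bound are

$$
\Delta_c(Q)=\frac1N\mathbb E\sum_i\xi_i(S_i^{-i}-S_i^\star),\qquad
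\beta_c(Q)=\frac{(1-\alpha)\mathbb EK^++\alpha\mathbb EK^-}{N},
$$

where $K^\pm=\max_i\big(\pm\sum_j(S_j^{-i}-S_j^\star)\big)_+$.

The bootstrap, with infinitely many replicates, evaluates these functionals at the empirical law $\widehat P_n$. We run the scan on the original sample with one of two buffers:

$$
\textbf{gap rule: }\ \widehat c=c+\kappa\,n\Delta_c(\widehat P_n),\qquad\quad
\textbf{rank rule: }\ \widehat c=1+n\beta_1(\widehat P_n).
$$

Here $c\ge0$ and $\kappa>0$ are fixed. Lowering the risk target by the estimated gap, with the loss held fixed, is the case $c=0$, $\kappa=1$. This is the correction CRC-C of Angelopoulos (2026).

### 3.2 What the Bootstrap Estimates

Let $\underline R(u)=\min_{t\ge u}R(t)$. The *retention profile*

$$
F(x)=\Pr\{\underline R(U)\le x\}=\sup\{t:R(t)\le x\}
$$

is the largest retention available at linear risk at most $x$. The oracle threshold is $t^\star=F(0)$.

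For $\eta>0$, let $\mathcal P(\eta)$ contain the laws with $\min_tR(t)\le-\eta$. These are the laws with a safe anchor of margin $\eta$ somewhere. Put $b_n=n^{-1/3}$ and $\omega_n=(\log n)^{-5}$. The *regular* subclass $\mathcal P_n(\eta)$ additionally satisfies

$$
R(1)>b_n,\qquad F(b_n)-F(-b_n)\le\omega_n. \tag{1}
$$

The second condition excludes a near-jump of oracle retention at the target. It allows any number of earlier crossings. If $\Pr(E=1\mid U=u)$ is nondecreasing, convexity of $R$ bounds its left side by $2b_n/(\eta-b_n)$, so it holds for large $n$.

Let $\varphi_h$ be the $\mathcal N(0,h^2)$ density, with $\varphi=\varphi_1$. Define

$$
\sigma^2=\frac{\alpha(1-\alpha)t^\star}{n},\qquad
L(h)=\int\varphi_h\,dF,\qquad
D(h)=1-2\alpha+\alpha(1-\alpha)L(h).
$$

Write $L,D$ for the values at $h=\sigma$, and $L^*,D^*$ for those at $h=\sqrt2\sigma$. Let $w_0=\alpha^2+(1-\alpha)^2$.

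**Theorem 1 (Double smoothing).** *For fixed $c\ge0$, uniformly over $\mathcal P_n(\eta)$,*

$$
n\Delta_c(P)\sim D,\quad n\,\mathbb E\Delta_c(\widehat P_n)\sim D^*,\qquad
n\beta_c(P)\sim w_0L,\quad n\,\mathbb E\beta_c(\widehat P_n)\sim w_0L^*.
$$

*All four quantities are bounded away from zero. Moreover, $D^*\asymp L^*$ and*

$$
L\le\sqrt2L^*,\qquad D\le\sqrt2D^*+o(1),\qquad D\le w_0L+o(1). \tag{2}
$$

Sampling blurs the profile once, and resampling blurs it again. If $dF$ is concentrated near zero, the second blur lowers the peak by nearly $\sqrt2$. Appendix A.2 gives the proof.

### 3.3 Risk with an Estimated Buffer

Theorem 1 alone does not determine the risk, because an estimated buffer makes the scan a different algorithm with its own stability gap.

**Theorem 2 (Risk of the compensated scan).** *For either rule, uniformly over $\mathcal P_n(\eta)$,*

$$
-1-\sqrt{\alpha D}-o(D^*)\ \le\ n\mathcal R_n-(D-\mathbb E\widehat c)\ \le\ \sqrt{\alpha D}+o(D^*).
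$$

The term $\sqrt{\alpha D}$ accounts for discreteness: an arbitrarily small change in the buffer can move the threshold. Appendix A.3 proves the theorem by trapping $\widehat\lambda$ between two backward stopping times.

### 3.4 Marginal SCER Control

Condition (1) can be screened on the calibration sample. The *guarded* version of either rule replaces $\widehat c$ by $nb_n$ whenever

$$
T_n(1)\le2nb_n\quad\text{or}\quad\#\{i:|M_n(U_i)|\le2nb_n\}\ge n\omega_n/2.
$$

**Theorem 3 (Bootstrap-compensated SCER control).** *Consider the rank rule, or the gap rule with $c>0$ and*

$$
\kappa>\sqrt2\Big(1+\frac{\alpha}{4c}\Big).
$$

*There is an $n_0$, depending only on $\alpha,\eta,c,\kappa$, such that for all $n\ge n_0$:*

1. *the rule has positive retention and $\operatorname{SCER}<\alpha$ for every $P\in\mathcal P_n(\eta)$;*
2. *its guarded version has the same properties for every $P\in\mathcal P(\eta)$.*

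Every $\kappa>\sqrt2$ therefore works with some constant buffer. With LEC's buffer $c=1$ and $\alpha\le0.2$, it suffices to take $\kappa=3/2$. The rank rule needs no multiplier because $w_0\ge2\alpha(1-\alpha)$. When the gap is large, the directional bound overstates it by a factor of about two or more, which exceeds the bootstrap's bias. Appendix A.4 gives the proof.

The conclusion has no additive slack and no upstream confidence qualification. Unlike the anchored certificates, however, it starts at a sample size that we do not make explicit.

## 4 Counterexamples and Sharpness

### 4.1 Simple and Flat Crossings

A fixed law has a *crossing of order $k\ge1$* if $0<t^\star<1$ and, for some $a>0$,

$$
R(t)\sim a\,\operatorname{sgn}(t-t^\star)|t-t^\star|^k\qquad(t\to t^\star).
$$

**Proposition 1 (Bias at a crossing).** *For such a law, $D\asymp n^{(k-1)/(2k)}$ and*

$$
\mathbb E\Delta_c(\widehat P_n)/\Delta_c(P)\to2^{-(k-1)/(2k)}.
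$$

*If $k=1$, then $n\Delta_c(P)\to1-2\alpha+\alpha(1-\alpha)/a$, and $n\Delta_c(\widehat P_n)$ has the same limit in probability. Both rules then have $|\mathcal R_n|=O(1/n)$, with or without the guard.*

The valid rules thus leave only $O(1/n)$ of the error budget unused at a simple crossing.

### 4.2 Optimality of the Multiplier

**Theorem 4 (Sharpness of $\sqrt2$).** *At a crossing of order $k>1$, the gap rule, guarded or not, satisfies*

$$
n\mathcal R_n/D\to1-\kappa\,2^{-(k-1)/(2k)}.
$$

*Consequently, if $\kappa<\sqrt2$ and $\eta<\alpha(1-\alpha)$, there is a fixed $P\in\mathcal P(\eta)$ on which, for each $c\ge0$, $\operatorname{SCER}>\alpha$ for all large $n$.*

For example, take $\alpha=0.2$ and

$$
\Pr(E=1\mid U=u)=0.2\big[1+(u-\tfrac12)^2(4u-\tfrac12)\big].
$$

Then $R(t)=0.2\,t(t-\frac12)^3$, so every threshold in $(0,\frac12)$ is a safe anchor. Asymptotically, the bootstrap recovers a fraction $2^{-1/3}\approx0.794$ of the gap on average. At $\kappa=1$, SCER exceeds the target by order $n^{-2/3}$.

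### 4.3 Necessity of the Guard

**Proposition 2 (A distant second dip).** *If $\kappa<\sqrt2\,e^{1/(2\pi)}\approx1.658$, there are $\eta>0$ and laws $P_n\in\mathcal P(\eta)$ on which the unguarded gap rule has $\lim\sqrt n\,\mathcal R_n>0$, for each $c\ge0$.*

These laws have the four-band form used by Wang et al. (2026b), with the second dip placed near the target. Appendices A.5 and A.6 prove the results of this section.

## 5 Conclusion

The bootstrap can compensate the complete threshold scan, but its direct estimate of the stability gap is too small at flat crossings. The critical correction factor is $\sqrt2$, and the directional rank bound already contains enough slack to supply it. Our guarantees concern i.i.d. data, the exact bootstrap expectation, and sufficiently large samples, and the guard's constants are chosen for the proof. We do not determine the boundary case $\kappa=\sqrt2$, or whether some constant multiplier makes the unguarded rule valid on all of $\mathcal P(\eta)$.

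## A Proofs

The constants $C$ may depend on $\alpha,\eta,c,\kappa$, and all estimates are uniform over the laws considered. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event is *overwhelming* if its complement has negligible probability. We write $A\simeq B$ when $A=(1+o(1))B$ up to a negligible term. All random quantities below are polynomially bounded, so negligible events can be ignored in expectations.

Put $e_n=n^{-1/2}\log n$ and $\delta_n=\sqrt{\omega_n}\log n=(\log n)^{-3/2}$. Uniformly in $z$,

$$
\varphi(\theta(z+d))\simeq\varphi(z)\qquad\text{if } d=O(\delta_n),\ \theta=1+O(\omega_n). \tag{3}
$$

Indeed, the exponents differ by $o(1)$ for $|z|\le\log n$, and both sides are negligible otherwise.

Let $G_e(t)=\Pr(U\le t,E=e)$. Thus $G_1(t)=\alpha t+R(t)$ and $G_0(t)=(1-\alpha)t-R(t)$. Define $G_e^Q$, $R_Q$ and $\underline R_Q$ likewise for a law $Q$, using infima. Call $Q$ *close* if $\sum_e\|G_e^Q-G_e\|_\infty\le e_n$.

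The DKW inequality states that the empirical distribution function of $m$ i.i.d. draws has uniform error above $x$ with probability at most $2e^{-2mx^2}$ (Massart, 1990). Applied to $U+2E$, it shows that $\widehat P_n$ is close on an overwhelming event. For $m\in\{n-1,n,N\}$ draws from any close $Q$, it also makes the following event overwhelming:

$$
\|T_m-nR\|_\infty\le3ne_n=o(nb_n). \tag{4}
$$

### A.1 Local Limit Estimates

**Lemma 1 (Trinomial windows).** *Let $(A_1,A_0,A_*)$ be multinomial, with at most $n$ trials and all means at least $\sqrt n$. Suppose $Y=(1-\alpha)A_1-\alpha A_0$ has mean $\mu$ and variance $\nu^2$. For $\ell\in\{\alpha,1-\alpha\}$, uniformly in $x$,*

$$
\Pr\{x<Y\le x+\ell\}\simeq\ell\,\varphi_\nu(x-\mu).
$$

*Proof.* Let $f$ be the Gaussian density with the mean and covariance of $(A_1,A_0)$. Its quadratic form is Pearson's statistic $\chi^2$ for the three counts. On $\{\chi^2\le\log^2n\}$, Stirling's formula shows that the probability mass function is $f\cdot(1+O(n^{-1/4}\log^3n))$. There, a bounded displacement also changes $f$ by a factor $1+o(1)$. Outside this ellipse, the multinomial mass is negligible by Bernstein's inequality, and line integrals of $f$ are negligible.

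Let $\ell=1-\alpha$. For each integer $y$, exactly one integer $z$ satisfies $x<(1-\alpha)z-\alpha y\le x+\ell$, and it lies within one of $(x+\alpha y)/(1-\alpha)$. Summing over $y$ gives

$$
\Pr\{x<Y\le x+\ell\}\simeq\int f\Big(\frac{x+\alpha y}{1-\alpha},y\Big)dy=(1-\alpha)\varphi_\nu(x-\mu).
$$

For $\ell=\alpha$, exchange the roles of the two counts. ∎

Call $I=[t_-,t_+]$ *short* if $t_-\ge\eta$, $t_+\le1-b_n/2$, $t_+-t_-\le\omega_n$ and $|R(t_-)|\le\omega_n$.

**Lemma 2 (Minima over a short interval).** *Let $I$ be short, and let $s^2=n\alpha(1-\alpha)t'$ for some $t'\in I$. Draw $m\in\{n-1,n\}$ observations from a close $Q$. On an overwhelming event,*

$$
\sup_{t\in I}\big|T_m(t)-T_m(t_-)-n\{R_Q(t)-R_Q(t_-)\}\big|\le Cs\delta_n. \tag{5}
$$

*For $\ell\in\{\alpha,1-\alpha\}$, uniformly in $u\in I$ and $x$,*

$$
\Pr\Big\{x<\min_{[u,t_+]}T_m\le x+\ell\Big\}\simeq\ell\,\varphi_s\Big(x-n\inf_{[u,t_+]}R_Q\Big).
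$$

*Proof.* Let $q=Q(t_-<U\le t_+)\le2\omega_n$, and let $J$ count the observations in this interval. Since $\delta_n^2/\omega_n=\log^2n$, Bernstein's inequality makes $|J-mq|\le\sqrt n\delta_n$ overwhelming. Then $J\le3n\omega_n$, and DKW conditional on $J$ gives (5).

Both events are determined by the observations in $(t_-,t_+]$. Condition on these observations, and assume both events hold. The other $m-J$ observations fall into three cells: errors with score at most $t_-$, correct answers with score at most $t_-$, and scores above $t_+$. Each cell has mean at least $\sqrt n$. The variable $T_m(t_-)$ has conditional variance $s^2(1+O(\omega_n))$ and conditional mean

$$
\frac{m-J}{1-q}R_Q(t_-)=nR_Q(t_-)+O(s\delta_n).
$$

The difference $\min_{[u,t_+]}T_m-T_m(t_-)$ is fixed by the conditioning. By (5), it equals $n\inf_{[u,t_+]}R_Q-nR_Q(t_-)+O(s\delta_n)$. Apply Lemma 1 and (3), and then average. ∎

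### A.2 Double Smoothing

*Proof of Theorem 1.* Set $t_-=F(-b_n)$, $t_+=F(b_n/2)$, $s=n\sigma\asymp\sqrt n$ and $y(u)=\underline R(u)/\sigma$. The function $R$ is 1-Lipschitz, and $R(F(x))=x$ for $|x|\le b_n$. Hence $I=[t_-,t_+]$ is short, and $dF\ge dx$ on $[-b_n,b_n]$.

**Localization.** Call $u$ *central* if $|\underline R(u)|\le b_n/4$. A central $u$ lies in $I$. Since $R\ge b_n/2$ after $t_+$, the infima of $R_Q$ and, under (4), of $T_m$ over $[u,1]$ equal those over $[u,t_+]$. For noncentral $u$, both $n\underline R_Q(u)$ and $M_m(u)$ exceed $nb_n/8$ in absolute value under (4). Lemma 2 and (3) therefore give, for every close $Q$, every $u$ and $x=O(s\delta_n)$,

$$
n\Pr\nolimits_Q\{x<M_m(u)\le x+\ell\}\simeq\ell\,\varphi_\sigma(\underline R_Q(u)). \tag{6}
$$

**The two functionals.** Adding an observation $(u,E)$ increases $M(u)$ by exactly $\xi$. Its own decision changes when $-c-(1-\alpha)<M_n(u)\le-c$ if it is an error, and when $-c<M_n(u)\le-c+\alpha$ if it is correct. In either case the window has length $|\xi|$, and the contribution to the gap is $|\xi|$.

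A deletion lowers $M_N$ by at most $1-\alpha$, or raises it by at most $\alpha$. Thus

$$
\begin{aligned}
K^+&\le\#\{j:-c<M_N(U_j)\le-c+1-\alpha\},\\
K^-&\le\#\{j:-c-\alpha<M_N(U_j)\le-c\}.
\end{aligned}
$$

On an overwhelming event, $T_N(t_-)\le-c-1$ and both labels occur below $t_-$. Deleting an error, or a correct answer, below $t_-$ then attains the corresponding bound. Using $M_N(U_N)=M_n(U_N)+\xi_N$ and (6), we obtain

$$
n\Delta_c(Q)\simeq\mathbb E_Q[\xi^2\varphi_\sigma(\underline R_Q(U))],\qquad
n\beta_c(Q)\simeq\mathbb E_Q[w_0\varphi_\sigma(\underline R_Q(U))]. \tag{7}
$$

**Evaluation at the empirical law.** Put $V(t)=T_n(t-)-nR(t)$ and $\zeta=V(t_+)/s$. On an overwhelming event $\mathcal G$, the law $\widehat P_n$ is close and (5) holds with $Q=P$. There $|\zeta|\le C\log n$, and

$$
M_n(u)/s=y(u)+\zeta+O(\delta_n)\qquad\text{for central }u. \tag{8}
$$

For noncentral $u$, the numbers $M_n(u)/s$, $y(u)$ and $y(u)+\zeta$ share a sign and exceed $n^{1/7}$ in absolute value.

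For a fixed positive weight $w=w(\xi)$, define

$$
B_w(z)=\sigma^{-1}\mathbb E[w\,\varphi(y(U)+z)].
$$

For $z=O(\log n)$, the bound $dF\ge dx$ and condition (1) give

$$
1/C\le B_w(z)\le Cs\omega_n. \tag{9}
$$

Since $n\underline R_{\widehat P_n}=M_n$, (3) and (8) show that, on $\mathcal G$,

$$
\mathbb E_{\widehat P_n}[w\,\varphi_\sigma(\underline R_{\widehat P_n}(U))]\simeq\frac1s\sum_iw(\xi_i)\varphi(y(U_i)+\zeta).
$$

With $\zeta$ replaced by a fixed $z$, the right side has mean $B_w(z)$ and independent terms in $[0,C/s]$. By (9) and the multiplicative Chernoff bound, its relative error exceeds $n^{-1/5}$ with negligible probability. The sum and its mean are $O(\sqrt n)$-Lipschitz in $z$, so a grid of mesh $1/n$ makes this uniform. After shrinking $\mathcal G$ to another overwhelming event,

$$
n\Delta_c(\widehat P_n)=(1+o(1))B_{\xi^2}(\zeta),\qquad
n\beta_c(\widehat P_n)=(1+o(1))B_{w_0}(\zeta)\quad\text{on }\mathcal G. \tag{10}
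$$

**Averaging.** Lemma 1 and (3) give

$$
\Pr\{x<s\zeta\le x+\alpha\}\simeq\alpha\varphi_s(x)\qquad\text{for all }x. \tag{11}
$$

Summing over $O(n)$ consecutive windows and using (3) yields $\mathbb E\varphi_\sigma(r+\sigma\zeta)\simeq\varphi_{\sqrt2\sigma}(r)$, uniformly in $r$. Hence

$$
\mathbb EB_w(\zeta)\simeq\mathbb E[w\,\varphi_{\sqrt2\sigma}(\underline R(U))].
$$

Finally, $\xi^2=\alpha(1-\alpha)+(1-2\alpha)\xi$. For $-b_n\le x<x'\le b_n$,

$$
\mathbb E[\xi\mathbf 1\{x<\underline R(U)\le x'\}]=R(F(x'))-R(F(x))=x'-x.
$$

Thus, for $h\in\{\sigma,\sqrt2\sigma\}$ and bounded $z$, up to a negligible term,

$$
\mathbb E[\xi^2\varphi_h(\underline R(U)+hz)]=1-2\alpha+\alpha(1-\alpha)\int\varphi_h(x+hz)\,dF(x). \tag{12}
$$

Taking $z=0$ proves the four equivalences. The remaining claims follow from (12), $dF\ge dx$, $\varphi_\sigma\le\sqrt2\varphi_{\sqrt2\sigma}$ and $\min\{\alpha,1-\alpha\}^2\le\xi^2\le w_0$. ∎

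### A.3 Risk of the Compensated Scan

*Proof of Theorem 2.* Take $w=\kappa\xi^2$ for the gap rule. Take $w=w_0$ and $c=1$ for the rank rule. Put $\bar c=c+B_w(\zeta)$. By (9) and (10), there is a deterministic $\epsilon_n\to0$ such that, on $\mathcal G$,

$$
|\widehat c-\bar c|\le\epsilon_n\bar c,\qquad\bar c\le Cs\omega_n. \tag{13}
$$

On this event $\widehat\lambda\in I$ and $-\widehat c-1<T_n(\widehat\lambda-)\le-\widehat c$. Off $\mathcal G$, redefine $\widehat\lambda=t^\star$, at negligible cost. It follows that

$$
-1-o(1)\le n\mathcal R_n+\mathbb E\widehat c+\mathbb EV(\widehat\lambda)\le o(1). \tag{14}
$$

Let $\mathcal F_t$ reveal all labels, and the identities and values of all scores at least $t$. Given $\mathcal F_t$, the other scores are independent, and those with label $e$ have distribution function $G_e/G_e(t)$. As $t$ decreases through $I$, the processes

$$
a_e(t)=\frac{\#\{i:U_i<t,\ E_i=e\}}{G_e(t)}-n,\qquad
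X(t)=\sum_e(e-\alpha)G_e(t^\star)a_e(t)
$$

are therefore bounded mean-zero martingales. Since $V(t)=\sum_e(e-\alpha)G_e(t)a_e(t)$,

$$
-V(\widehat\lambda)=\sum_e(e-\alpha)\int a_e(\widehat\lambda)H(u)\,dG_e(u)-X(\widehat\lambda), \tag{15}
$$

where $H(u)=\mathbf 1\{\widehat\lambda\le u\}-\mathbf 1\{t^\star<u\}$.

**Covariance contribution.** We have

$$
\mathbb E(a_e(t_-)-a_e(t_+))^2=n/G_e(t_-)-n/G_e(t_+)=O(n\omega_n).
$$

By Doob's inequalities, $\sigma\sup_I|a_e-a_e(t_+)|\to0$ in $L^2$, and $\sigma\sup_I|a_e|$ is bounded in $L^4$.

On $\mathcal G$, $H(u)=\mathbf 1\{M_n(u)>-\widehat c\}-\mathbf 1\{y(u)>0\}$. By (8) and (13), the first indicator equals $\mathbf 1\{\zeta>-y(u)\}$ unless $|\zeta+y(u)|\le C\delta_n$. The pair $(\sigma a_e(t_+),\zeta)$ is a normalized sum of bounded centered i.i.d. vectors. Its covariance is $e-\alpha-R(t_+)=e-\alpha+o(1)$, and $\operatorname{Var}\zeta\to1$. The bivariate central limit theorem and the fourth-moment bound give

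$$
r_e(u):=\sigma\,\mathbb E[a_e(\widehat\lambda)H(u)]-(e-\alpha)\varphi(y(u))=o(1),
$$

uniformly in $u$.

On $\mathcal G$, the event $H(u)\ne0$ forces $|\zeta|\ge|y(u)|-C\delta_n$. By (11), this has probability at most $Ce^{-y(u)^2/2}$, up to a negligible term. Hölder's inequality then gives $|r_e(u)|\le Ce^{-3y(u)^2/8}$, again up to a negligible term. Taking the geometric mean of the two bounds with weights $1/3$ and $2/3$ replaces this by $o(1)e^{-y(u)^2/4}$. The sum in (15) consequently has expectation

$$
\sigma^{-1}\mathbb E[\xi^2\varphi(y(U))]+o(L^*)=D+o(D^*). \tag{16}
$$

**Martingale contribution.** Define

$$
\begin{aligned}
\tau_1&=\sup\{t\in I:T_n(t-)\le-(1-\epsilon_n)\bar c\},\\
\tau_2&=\sup\{t\in I:T_n(t-)\le-(1+\epsilon_n)\bar c\},
\end{aligned}
$$

with value $t_-$ for an empty set. Since $\bar c$ is $\mathcal F_{t_+}$-measurable, these are backward stopping times. Hence $\mathbb EX(\tau_1)=0$. On $\mathcal G$, we have $\tau_2\le\widehat\lambda\le\tau_1$.

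The process $X$ has finite variation, so its quadratic variation between the two times is the sum of its squared jumps:

$$
\Sigma=(1+o(1))\sum_i\xi_i^2\mathbf 1\{\tau_2\le U_i<\tau_1\}.
$$

A bounded martingale $Y$ started at zero satisfies $\mathbb E\sup Y\le\|Y_\infty\|_2$ (Dubins and Schwarz, 1988). Indeed, for $S=\sup Y$, integrating Doob's inequality gives $\mathbb ES^2\le2\mathbb E[SY_\infty]$, so $\mathbb ES\le\|S-Y_\infty\|_2\le\|Y_\infty\|_2$.

Apply this, conditionally on $\mathcal F_{t_+}$, to the increments of $X$ and $-X$ between $\tau_1$ and $\tau_2$. For any $\mathcal F_{t_+}$-measurable $\Theta>0$, Cauchy–Schwarz gives

$$
|\mathbb EX(\widehat\lambda)|\le\mathbb E\sqrt{\mathbb E[\Sigma\mid\mathcal F_{t_+}]}+o(1)
\le\sqrt{\mathbb E\Theta\cdot\mathbb E[\Sigma/\Theta]}+o(1). \tag{17}
$$

Let $g(u)=c+B_w(-y(u))$, a deterministic function. Suppose $\mathcal G$ holds and $\tau_2\le U_i<\tau_1$. Then $|M_n(U_i)+\bar c|\le\epsilon_n\bar c$. By (13) and (8), $U_i$ is central and $\zeta=-y(U_i)+O(\delta_n)$. Now (3) and (9) give $\bar c=(1+o(1))g(U_i)$. Thus, for a deterministic $\epsilon_n'\to0$,

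$$
|M_n(U_i)+g(U_i)|\le\epsilon_n'g(U_i),\qquad g(U_i)\le Cs\omega_n. \tag{18}
$$

Given observation $i$ with score $u$, the variable $M_n(u)-\xi_i$ is distributed as $M_{n-1}(u)$. The interval in (18) is covered by at most $1+2\epsilon_n'g(u)/\alpha$ windows of length $\alpha$. By (6), the conditional probability of (18) is at most

$$
(1+o(1))\,\{\alpha+2\epsilon_n'g(u)\}\,\varphi_\sigma(\underline R(u))/n,
$$

up to a negligible term.

Choose $\Theta=\alpha+2\epsilon_n'\bar c$. On $\mathcal G$, every term of $\Sigma$ has $\Theta=(1+o(1))\{\alpha+2\epsilon_n'g(U_i)\}$. Summing over $i$ gives $\mathbb E[\Sigma/\Theta]\le(1+o(1))D$. Also $\mathbb E\Theta=\alpha+o(D^*)$, since $\mathbb E\bar c=O(D^*)$. Therefore (17) and (2) yield

$$
|\mathbb EX(\widehat\lambda)|\le\sqrt{\alpha D}+o(D^*).
$$

Combining this with (14)–(16) proves the theorem. ∎

### A.4 Marginal SCER Control

*Proof of Theorem 3.* For the gap rule, $\mathbb E\widehat c=c+(\kappa+o(1))D^*$ and $\sqrt{\alpha D}\le c+\alpha D/(4c)$. Theorem 2 and (2) give

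$$
n\mathcal R_n\le\Big[\sqrt2\Big(1+\frac\alpha{4c}\Big)-\kappa+o(1)\Big]D^*.
$$

For the rank rule, use $\sqrt{\alpha D}\le2\alpha+D/8$ and $\alpha(1-\alpha)\le w_0/2$. Then

$$
D+\sqrt{\alpha D}\le1+\alpha(1-\alpha)L+D/8\le1+\tfrac58w_0L+o(1).
$$

Since $\mathbb E\widehat c=1+(1+o(1))w_0L^*$, we obtain

$$
n\mathcal R_n\le\big[5\sqrt2/8-1+o(1)\big]w_0L^*.
$$

In both cases $n\mathcal R_n\le-1/C$ for large $n$. Negative risk implies positive retention, which proves part 1.

For part 2, suppose $\widehat P_n$ is close and the guard is triggered. The anchor is feasible at buffer $nb_n$, so the guarded threshold has linear risk at most $-b_n+e_n\le-b_n/2$.

If $P\in\mathcal P(\eta)$ violates (1), closeness forces the guard to trigger. Either $T_n(1)\le n(b_n+e_n)$, or more than $n(\omega_n-2e_n)$ scores lie in $(F(-b_n),F(b_n)]$, each with $|M_n(U_i)|\le n(b_n+e_n)$. Hence $\mathcal R_n<0$.

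If $P$ satisfies (1), then on $\mathcal G$ the unguarded threshold has risk at least $-(\widehat c+1)/n-e_n>-b_n/2$. The guard can only lower the risk there, so the bound from part 1 persists up to a negligible term. ∎

### A.5 Crossings and Sharpness

*Proof of Proposition 1.* The function $R$ is positive on $(t^\star,1]$ and negative just before $t^\star$. Thus $F$ is continuous at zero, and $R(F(x))=x$ gives

$$
F(x)-F(0)\sim\operatorname{sgn}(x)|x/a|^{1/k}.
$$

In particular, $|F(x)-F(0)|=O(|x|^{1/k})$ on the whole line. The law lies in $\mathcal P_n(\eta)$ for some $\eta$ and all large $n$. The guard is eventually inactive whenever $\widehat P_n$ is close, since $b_n^{1/k}=o(\omega_n)$.

Integration by parts gives

$$
\int\varphi_h(x+hz)\,dF(x)=\frac1h\int(r+z)\varphi(r+z)\{F(hr)-F(0)\}\,dr.
$$

By dominated convergence,

$$
L(h)\sim a^{-1/k}h^{1/k-1}\int|r|^{1+1/k}\varphi(r)\,dr\qquad(h\to0).
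$$

With Theorem 1, this gives the order of $D$ and the limit of $D^*/D$.

For $k=1$, the shifted integral tends to $1/a$, locally uniformly in $z$. Since $\zeta$ is tight, (10) and (12) give convergence in probability. Theorem 2 gives $n\mathcal R_n=O(1)$. ∎

*Proof of Theorem 4.* For $k>1$, we have $D\to\infty$. Dividing the bounds of Theorem 2 by $D$ gives the stated limit.

If $\kappa<\sqrt2$, choose $k>1$ with $2^{(k-1)/(2k)}>\kappa$. Choose $t^\star<1$ with $\alpha(1-\alpha)t^\star>\eta$, and define

$$
R(t)=\max\Big\{-\alpha t,\ (1-\alpha)\int_0^{t-t^\star}\min\{1,|x/d|^{k-1}\}\,dx\Big\}.
$$

Since $R(0)=0$ and $R'\in[-\alpha,1-\alpha]$, this is the risk curve of the law $\Pr(E=1\mid U=u)=\alpha+R'(u)$. It has a crossing of order $k$. Its minimum tends to $-\alpha(1-\alpha)t^\star$ as $d\downarrow0$, so the law belongs to $\mathcal P(\eta)$ for small $d$. ∎

### A.6 The Unguarded Counterexample

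*Proof of Proposition 2.* Choose $\rho\in(0,1)$ with $\kappa<\sqrt2\,e^{(1-\rho)^2/(2\pi)}$. Let $\gamma>0$ solve $\gamma=\kappa(1-\rho)\varphi(\gamma)$. Since $x/\varphi(x)$ is increasing, the choice of $\rho$ gives $\gamma<(1-\rho)/\sqrt\pi$.

Put $t_0=\rho/2$, $s^2=n\alpha(1-\alpha)/2$ and $d_n=(1-\alpha)t_0+\alpha/2-2\gamma s/n$. Under $P_n$, let

$$
E=\mathbf 1\{U\in[(1-\alpha)t_0,d_n)\cup[\tfrac12,1]\}.
$$

The curve $R$ falls to $-\eta=-\alpha(1-\alpha)t_0$ and crosses zero at $t_0$. It has a second local minimum $R(\frac12)=-2\gamma s/n$. The intervals $I_0$ and $I_1$ of radius $n^{-1/4}$ around $t_0$ and $\frac12$ are short.

With $V(t)=T_n(t-)-nR(t)$, put $\zeta_0=V(t_0)/s$ and $\zeta_1=V(\frac12)/s$. This pair converges to a centered Gaussian pair with variances $\rho$ and $1$, and covariance $\rho$. By (5), $\min_{I_1}T_n/s=\zeta_1-2\gamma+o(1)$ on an overwhelming event.

We evaluate the gap through the decision windows of Appendix A.2. Under (4), for $u$ between $I_0$ and $I_1$, the suffix minimum equals $\min_{I_1}T_n$, in both the original and the bootstrap sample. The calibration points in this range have $\sum\xi_i^2=(1-\rho+o(1))s^2$.

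For $u\in I_0\cup I_1$, the suffix minimum is the smaller of at most two minima covered by Lemma 2, unless it is far from zero. Each of these $O(n^{3/4})$ points therefore contributes $O(n^{-1/2})$ to $n\Delta_c(\widehat P_n)$. All other points contribute negligibly. Applying Lemma 2 with $Q=\widehat P_n$ gives, on an overwhelming event,

$$
\widehat c/s=\kappa(1-\rho)\varphi(\zeta_1-2\gamma)+o(1).
$$

On that event, the threshold lies in $I_1$ if $\min_{I_1}T_n\le-\widehat c$, and in $I_0$ otherwise. The inequality $x+\kappa(1-\rho)\varphi(x)\le0$ is equivalent to $x\le-\gamma$. Hence

$$
V(\widehat\lambda)/s=\zeta_0+(\zeta_1-\zeta_0)\mathbf 1\{\zeta_1\le\gamma\}+o_P(1).
$$

By DKW, $\sup|V|/s$ is bounded in $L^2$, so expectations converge. Using $nR(\widehat\lambda)=-\widehat c-V(\widehat\lambda)+O(1)$ and $\varphi_{\sqrt2}(2\gamma)=\sqrt\pi\,\varphi(\gamma)^2$, we conclude that

$$
\frac{n\mathcal R_n}{s}\to(1-\rho)\big[\varphi(\gamma)-\kappa\varphi_{\sqrt2}(2\gamma)\big]
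=\varphi(\gamma)\big[1-\rho-\sqrt\pi\gamma\big]>0.\qquad∎
$$
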